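# Identification over Additive Noise Channels with Noisy Feedback: A Characterization of Infinite Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification over channels with independent additive white noise on the forward link and on the feedback link, under a positive average or peak power constraint. Wiese, Labidi, Deppe and Boche obtained arbitrarily large codes of fixed blocklength for noiseless feedback, non-discrete forward noise and positive transmission capacity. We prove that such codes exist if and only if the forward noise is not absolutely continuous or $\rho>0$, where $\rho$ is the upper limit at infinity of the modulus of the characteristic function of the feedback noise. In that case, one deterministic code of blocklength $O(\ln(1/\lambda))$ serves infinitely many identities with errors at most $\lambda$. Otherwise, even randomized codes have bounded size at every blocklength. The result follows from a compactness criterion for general memoryless channels with feedback. For absolutely continuous forward noise, transmission capacity $C$ and $\rho>0$, we also show that the best exponent of the error of the second kind of arbitrarily large codes lies between $\rho^2C$ and $C$. For every $\rho\in(0,1]$, some feedback noise attains the lower value.

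**Index Terms:** Identification theory, noisy feedback, additive noise channels, Rajchman measures, error exponents

## I. Introduction

In monitoring, alarm and control systems, a receiver often only has to find out whether one particular message was sent [1]. Ahlswede and Dueck [2] formalized this task as *identification*. Over a discrete memoryless channel (DMC), randomized identification codes can have doubly exponential size in the blocklength, while transmission codes have exponential size.

Feedback separates the two tasks further. Noiseless feedback turns channel noise into common randomness, so that deterministic codes for noisy DMCs of positive capacity also reach doubly exponential size [3]. Second-order rates for this setting were recently derived in [4]. For finite alphabets and noisy feedback, capacity bounds were given by Ahlswede and Zhang [5] and extended to joint identification and sensing in [6].

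Continuous alphabets lead to a much stronger effect. Following the treatment of the Gaussian channel in [7], Wiese, Labidi, Deppe and Boche [8] considered non-discrete additive noise with noiseless feedback. They proved that if the transmission feedback capacity is positive, then a blocklength depending only on the channel and the error bound suffices for any finite number of identities. The identification capacity is thus infinite on every scale. This was carried over to Gaussian multiple access channels in [9], again with noiseless feedback. These constructions need the sender and the receiver to know the same real number exactly. Noisy feedback was left open in [8], where the effect was expected to disappear.

We determine exactly when the effect occurs. With noiseless feedback, both hypotheses of [8] can be dropped. With additive feedback noise and absolutely continuous forward noise, the expectation of [8] is correct precisely when the characteristic function of the feedback noise vanishes at infinity. It is therefore correct for Gaussian feedback noise, but false for Cantor-distributed feedback noise and for every feedback noise with an atom. We also find the exact worst-case loss that feedback noise causes in the error exponent of the second kind.

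The reason is that exact agreement is unnecessary. Each identity can be given its own frequency, at which the sender reads the phase of the feedback and the receiver reads the phase of the output. Infinitely many identities can be served once these phases remain correlated at arbitrarily high frequencies.

Section II contains the model, the results and a comparison with related work. The proofs are given in Section III. Section IV concludes with open questions.

## II. System Model and Main Results

### A. Notation

Information is measured in nats. The norm of a signed measure is $\|\mu\|=\sup_{|g|\le1}\int g\,d\mu$. A set of measures is *totally bounded* if it has a finite $\varepsilon$-net in this norm for every $\varepsilon>0$. The translate of a distribution $P$ on $\mathbb R$ by $s$ is $P_s$. Absolute continuity refers to Lebesgue measure.

### B. System Model

#### 1) Channels with feedback

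**Definition 1.** A *memoryless channel with feedback* is a Markov kernel $W$ from $\mathcal X$ to $\mathcal Y\times\mathcal V$, where all three spaces are standard Borel. On input $x$ it generates a pair $(Y,V)$. The receiver observes $Y$ and the sender observes $V$.

The *slices* of $W$ are the measures
$$\mu_{x,\mathcal B}=W(\,\cdot\times\mathcal B\,|x)$$
on $\mathcal Y$, where $x\in\mathcal X$ and $\mathcal B\subset\mathcal V$ is measurable. The set of slices is $\mathcal S(W)$. We call $W$ *trivial* if the output distribution $\mu_{x,\mathcal V}$ does not depend on $x$.

**Definition 2.** For distributions $P,Q$ on $\mathbb R$, the *additive noise channel* $W_{P,Q}$ is given by
$$Y=x+Z,\qquad V=Y+U,$$
where $Z\sim P$ and $U\sim Q$ are independent and are drawn afresh in every channel use. We put
$$\hat Q(\omega)=\mathbb E e^{2\pi \mathrm i\omega U},\qquad \rho(Q)=\limsup_{\omega\to\infty}|\hat Q(\omega)|.$$

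Distributions with $\rho(Q)=0$ are known as *Rajchman measures* [10]. The model of [8] is $Q=\delta_0$, for which $\rho(Q)=1$.

#### 2) Identification feedback codes

A *feedback encoding function* of length $n$ is a family $f=(f^1,\dots,f^n)$ of measurable maps $f^t:\mathcal V^{t-1}\to\mathcal X$. It produces the inputs $X_t=f^t(V^{t-1})$, and we write $W^n(\cdot|f)$ for the distribution of $Y^n$.

For $W_{P,Q}$ we fix $\Gamma>0$ and impose either the peak constraint $|f^t|\le\Gamma$ or the average constraint $\sum_t(f^t)^2\le n\Gamma$. As in [8], the constraint must hold for all feedback sequences. All results apply to both constraints.

**Definition 3.** Let $N$ be a positive integer or $\infty$. A *deterministic $(n,N,\lambda_1,\lambda_2)$ code* consists of $N$ pairs $(f_i,\mathcal D_i)$ of feedback encoding functions and measurable sets $\mathcal D_i\subset\mathcal Y^n$ with
$$W^n(\mathcal D_i^c|f_i)\le\lambda_1\quad\text{for all }i,\qquad W^n(\mathcal D_j|f_i)\le\lambda_2\quad\text{for all }i\ne j.$$
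These are the errors of the first and second kind. In a *randomized* code, $f_i$ may also depend measurably on a private random seed, and every realization must obey the power constraint.

### C. Main Results

**Theorem 4.** *Let $P$ and $Q$ be arbitrary distributions on $\mathbb R$.*

1. *If $P$ is not absolutely continuous or $\rho(Q)>0$, then there is a $c<\infty$ such that $W_{P,Q}$ has a deterministic $(n,\infty,\lambda,\lambda)$ code for all $\lambda\in(0,\frac12)$ and all $n\ge c\ln(1/\lambda)$.*
2. *If $P$ is absolutely continuous and $\rho(Q)=0$, then for every $n$ and all $\lambda_1+\lambda_2<1$, the sizes $N$ of randomized $(n,N,\lambda_1,\lambda_2)$ codes for $W_{P,Q}$ have a finite upper bound.*

We derive this from a criterion that needs no additive structure.

**Theorem 5.** *Let $W$ be a memoryless channel with feedback, with all inputs in $\mathcal X$ allowed. If $W$ is nontrivial and $\mathcal S(W)$ is not totally bounded, then the conclusion of part 1 of Theorem 4 holds for $W$. In all other cases, the conclusion of part 2 holds.*

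We next ask how long an arbitrarily large code has to be. Let $C=\sup I(X;X+Z)$ be the transmission capacity, where $X$ is independent of $Z$ and satisfies $|X|\le\Gamma$ or $\mathbb EX^2\le\Gamma$, respectively.

**Definition 6.** An exponent $E>0$ is *achievable* for $W_{P,Q}$ if for every $\lambda\in(0,1)$ there is an $n_s$ such that deterministic $(n,N,\lambda,e^{-nE})$ codes exist for all $n\ge n_s$ and all finite $N$. The supremum of the achievable exponents is $E(P,Q)$.

**Theorem 7.**

1. *If $P$ is absolutely continuous and $\rho(Q)>0$, then*
$$\rho(Q)^2\,C\le E(P,Q)\le C.$$
2. *For every $r\in(0,1]$ there is a distribution $Q_r$ with $\rho(Q_r)=r$ such that $E(P,Q_r)=r^2C$ for every absolutely continuous $P$.*

Thus, for a small error of the first kind and $\lambda_2\to0$, the optimal blocklength with noiseless feedback is about $\ln(1/\lambda_2)/C$. Feedback noise multiplies it by at most $\rho(Q)^{-2}$, and this factor cannot be improved.

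As in [8], a *rate function* is a continuous, strictly increasing, unbounded map $\varphi:\mathbb R^+\to\mathbb R^+$. The *$\varphi$-capacity* is the supremum of all $R>0$ such that, for every $\lambda\in(0,\frac12)$ and all large $n$, there is a deterministic $(n,N,\lambda,\lambda)$ code with $N\ge\varphi(nR)$. It is zero if there is no such $R$.

**Corollary 8.** *In case 1 of Theorem 4, the $\varphi$-capacity is infinite for every $\varphi$. In case 2, it is zero for some $\varphi$. However, for every $P$ and every $\varphi$ there is an absolutely continuous $Q$ for which the $\varphi$-capacity is infinite.*

### D. Comparison and Discussion

#### 1) Noiseless feedback

For $Q=\delta_0$, Theorem 4 contains the main theorem of [8] and requires nothing of $P$.

Theorem 5 also settles noiseless feedback, $V=Y$, for non-additive channels. Here $\mathcal S(W)$ is totally bounded exactly when the output distributions are all discrete and form a totally bounded set. Indeed, under these conditions one finite set carries all but $\varepsilon$ of the mass of every slice. Conversely, output distributions are slices, and a non-atomic part of mass $s>0$ yields infinitely many slices at mutual distance at least $s/2$.

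#### 2) Gaussian channels

Let $P$ be Gaussian with positive variance.

- If $Q$ has a density, code sizes are bounded at every blocklength, by the Riemann–Lebesgue lemma.
- If $Q$ has an atom, however small, then $\rho(Q)>0$ by Wiener's lemma, and infinite codes exist.
- If $Q$ is discrete, then $\rho(Q)=1$ by Dirichlet's approximation theorem, and the exponent equals that of noiseless feedback.
- Let $U=\sum_{k\ge1}\pm\vartheta^k$ with independent fair signs and $0<\vartheta<1$. By the Erdős–Salem theorem [11], $\rho(Q)>0$ if and only if $1/\vartheta$ is a Pisot number other than 2. Infinite codes exist for exactly these $\vartheta$, including the Cantor case $\vartheta=1/3$.

#### 3) Related methods

Assigning a separate correlated sample to each identity is the idea of the equality protocol of Bavarian, Gavinsky and Ito [12]. Sending the index of the largest of many Gaussian variables appears in [13], [14], and matching converses by strong data processing appear in [15]. Those works assume an unlimited supply of independent correlated samples. Our question is whether finitely many channel uses contain such a supply. Bounding the size of a code by approximating its output distributions goes back to Han and Verdú [16].

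## III. Proof of the Main Results

Subsection A shows that infinite codes can be built from suitably separated slices, and that such slices exist unless $\mathcal S(W)$ is totally bounded. Subsection B decides which case applies to additive noise. Subsections C and D treat the exponent, and Subsection E treats the corollary.

### A. Proof of Theorem 5

A *$\gamma$-separated system* of size $N$, with $\gamma>0$, consists of $N$ slices $\mu_i=\mu_{x_i,\mathcal B_i}$ and measurable functions $h_i:\mathcal Y\to[-1,1]$ such that
$$\int h_i\,d\mu_i\ge\gamma,\qquad \int h_j\,d\mu_i\le\frac\gamma2\quad(i\ne j).$$
If $W$ is nontrivial, fix inputs $a_0,a_1$ and a set $\mathcal E$ with $\delta:=\mu_{a_1,\mathcal V}(\mathcal E)-\mu_{a_0,\mathcal V}(\mathcal E)>0$.

**Lemma 9.** *If $W$ is nontrivial, a $\gamma$-separated system of size $N\le\infty$ gives, for every $n\ge2$, a deterministic $(n,N,\lambda,\lambda)$ code with*
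$$\lambda=\exp\bigl(-\lfloor n/2\rfloor\gamma^2\delta^2/32\bigr).$$
*The code uses only the inputs $x_i,a_0,a_1$.*

*Proof.* We use $\lfloor n/2\rfloor$ rounds of two channel uses and ignore a leftover use. In each round, the sender with identity $i$ sends $x_i$ and observes $V$. It then sends $a_1$ if $V\in\mathcal B_i$, and $a_0$ otherwise. From the two outputs $Y,Y'$, the receiver with identity $j$ computes
$$h_j(Y)\bigl(1_{\mathcal E}(Y')-\mu_{a_0,\mathcal V}(\mathcal E)\bigr).$$
It accepts if the average over all rounds is at least $3\gamma\delta/4$.

Given $(Y,V)$, the second factor has mean $\delta1_{\mathcal B_i}(V)$. The computed values are therefore i.i.d. in $[-1,1]$ with mean $\delta\int h_j\,d\mu_i$. An error of either kind requires a one-sided deviation of at least $\gamma\delta/4$, so Hoeffding's inequality gives the claim. ∎

The next lemma is a standard type of selection argument from Banach space theory.

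**Lemma 10.** *If $\mathcal S(W)$ is not totally bounded, there is an infinite $\gamma$-separated system for some $\gamma>0$.*

*Proof.* A bounded set that can be approximated uniformly and arbitrarily well by finite-dimensional subspaces is totally bounded. Hence there are $\gamma>0$ and slices $\nu_1,\nu_2,\dots$, each at distance at least $2\gamma$ from the linear span of its predecessors. Regard them as elements of $L^1(\sum_j2^{-j}\nu_j)$. The Hahn–Banach theorem gives functions $g_j$ with $|g_j|\le1$ and
$$\int g_j\,d\nu_j\ge2\gamma,\qquad\int g_j\,d\nu_i=0\quad(i<j).$$

Partition $[-1,1]$ into finitely many intervals of length at most $\gamma$. By Ramsey's theorem we can pass to a subsequence for which all numbers $\int g_j\,d\nu_i$ with $i>j$ lie in the same interval. Put $\mu_i=\nu_{2i}$ and $h_j=(g_{2j}-g_{2j+1})/2$. Then $\int h_j\,d\mu_i$ is zero for $i<j$, at least $\gamma$ for $i=j$, and at most $\gamma/2$ for $i>j$. ∎

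The two lemmas prove the direct part of Theorem 5, with $c=64/(\gamma\delta)^2+2$.

**Lemma 11.** *If $\mathcal S(W)$ is totally bounded, then for every $n$ the output distributions of all randomized encoders of length $n$ form a totally bounded set.*

*Proof.* We first treat deterministic encoders, by induction. For $n=1$ the output distributions are slices.

Let $\nu_1,\dots,\nu_m$ be probability measures forming an $\varepsilon$-net for length $n-1$. Let $f$ have length $n$, put $x=f^1$, and let $f_v$ be the continuation of $f$ after the first feedback symbol $v$. Then
$$W^n(\cdot|f)=\int\delta_y\otimes W^{n-1}(\cdot|f_v)\,W(dy,dv|x).$$
Let $\mathcal B_k$ be the set of $v$ for which $k$ is the least index with $\|W^{n-1}(\cdot|f_v)-\nu_k\|\le\varepsilon$. These sets are measurable, because the norm can be computed on a countable generating algebra. We obtain
$$\Bigl\|W^n(\cdot|f)-\sum_{k=1}^m\mu_{x,\mathcal B_k}\otimes\nu_k\Bigr\|\le\varepsilon.$$
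Replace each slice by a nearest point of a fixed finite $(\varepsilon/m)$-net of $\mathcal S(W)$. Only finitely many sums result, and they form a $2\varepsilon$-net for length $n$.

A randomized encoder yields a mixture of deterministic output distributions. Every such mixture is within $2\varepsilon$ of the convex hull of the finite net, and this hull is compact. ∎

The output distributions of distinct identities in a code have distance at least $2(1-\lambda_1-\lambda_2)>0$. Lemma 11 therefore bounds $N$ when $\mathcal S(W)$ is totally bounded. If $W$ is trivial, all encoders produce the same output distribution, so $N=1$. This proves Theorem 5.

### B. Proof of Theorem 4

Put $a=\min\{\Gamma,\sqrt\Gamma\}$. Inputs from $[0,a]$ satisfy both power constraints. No probability distribution is invariant under a nonzero translation, so we may take $a_0=0$ and $a_1=a$ in Lemma 9. For part 1 it remains to find an infinite separated system with inputs in $[0,a]$.

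#### 1) Forward noise without a density

Suppose that a Lebesgue-null Borel set $\mathcal N$ has $P(\mathcal N)=\gamma>0$. By Fubini's theorem, $\int P(\mathcal N+s)\,ds=0$. We can thus choose $x_1,x_2,\ldots\in[0,a]$ successively so that $P(\mathcal N+x_j-x_i)=0$ whenever $i\ne j$. With $\mathcal B_i=\mathbb R$ and $h_j=1_{\mathcal N+x_j}$, this is an infinite $\gamma$-separated system. The feedback is not used.

#### 2) Feedback noise without Fourier decay

From now on, $P$ has a density $p$. Translation is continuous in $L^1$, so
$$\Delta(\omega):=\sup_{|s|\le2/\omega}\|P-P_s\|\to0\qquad(\omega\to\infty).$$

**Lemma 12.** *Let $r\in(0,1]$, and let $\omega_1,\omega_2,\dots$ be $N\le\infty$ positive frequencies with*
$$|\hat Q(\omega_i)|\ge r,\qquad\Delta(\omega_1)\le r/16,\qquad\omega_{i+1}\ge64\,\omega_i/r.\tag{1}$$
*Then there is an $(r/4)$-separated system of size $N$ with all $x_i=0$.*

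*Proof.* Write $\hat Q(\omega_i)=|\hat Q(\omega_i)|e^{2\pi\mathrm i\theta_i}$ and let $\chi(t)=1\{\cos2\pi t\ge0\}$. Put
$$\mathcal B_i=\{v:\chi(\omega_iv)=1\},\qquad h_j(y)=\cos2\pi(\omega_jy+\theta_j).$$
Then
$$\int h_j\,d\mu_i=\mathbb E\bigl[\cos2\pi(\omega_jZ+\theta_j)\;\chi(\omega_iZ+\omega_iU)\bigr].\tag{2}$$

Let $i=j$, and let $S$ be an independent uniform variable on $[0,1/\omega_i]$. Replacing $Z$ by $Z+S$ changes (2) by at most $r/16$. Modulo 1, $\omega_i(Z+S)$ is uniform and independent of $U$. The new expectation is therefore
$$\mathbb E\int_{-1/4}^{1/4}\cos2\pi(t+\theta_i-\omega_iU)\,dt=\frac{|\hat Q(\omega_i)|}{\pi}.$$
Hence (2) is at least $r/\pi-r/16>r/4$.

Let $i\ne j$, call the two frequencies $\omega<\omega'$, and condition on $U$. The integrand in (2) has the form $g_1(\omega Z)g_2(\omega'Z)$. Both functions are 1-periodic, bounded by 1, and of variation at most 4 per period. One of them has mean zero.

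Let $S,S'$ be independent and uniform on $[0,1/\omega]$ and $[0,1/\omega']$. Replacing $Z$ by $Z+S+S'$ costs at most $r/16$. Deleting $S'$ from the argument of $g_1$ then costs at most $4\omega/\omega'\le r/16$, because $\omega(Z+S)$ is uniform modulo 1 and $\int_0^1|g_1(t+s)-g_1(t)|\,dt\le4|s|$. Integrating first over $S'$ and then over $S$ now gives the product of the two means, which is zero. Hence (2) is at most $r/8$. ∎

If $\rho(Q)>0$, an infinite sequence satisfying (1) exists for $r=\rho(Q)/2$. This proves part 1.

#### 3) The converse

At blocklength $n$, either constraint confines the inputs to a compact interval. Part 2 therefore follows from Theorem 5 and the next lemma, a form of the classical link between Fourier decay and compactness of convolution.

**Lemma 13.** *If $P$ has a density $p$ and $\rho(Q)=0$, then the slices with inputs in a compact interval form a totally bounded set.*

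*Proof.* Put $Tg(y)=\mathbb Eg(y+U)$. The slice $\mu_{x,\mathcal B}$ has density $p(y-x)\,T1_{\mathcal B}(y)$. We show that every sequence $\mu_{x_k,\mathcal B_k}$ has a subsequence converging in norm.

Pass to a subsequence for which $x_k\to x$ and $1_{\mathcal B_k}\to g$ in the weak-star topology of $L^\infty(\mathbb R)$, with $g:\mathbb R\to[0,1]$ Borel. Let $g_k=1_{\mathcal B_k}-g$. Since $\|P_{x_k}-P_x\|\to0$, it suffices to prove that $\int|Tg_k|\,dP_x\to0$.

Fix $L$ and put $u_k=g_k1_{[-L,L]}$. The Fourier transforms $\hat u_k$ are bounded by $2L$ and tend to zero pointwise. Also, $\|u_k\|_2^2\le2L$. By Plancherel's theorem, for every $\Omega$,
$$\|Tu_k\|_2^2\le\int_{-\Omega}^{\Omega}|\hat u_k(\omega)|^2d\omega+2L\sup_{|\omega|>\Omega}|\hat Q(\omega)|^2.$$
Letting $k\to\infty$ and then $\Omega\to\infty$ shows that $Tu_k\to0$ in $L^2(\mathbb R)$. As $|Tu_k|\le1$ and $P_x$ is absolutely continuous, $\int|Tu_k|\,dP_x\to0$. Finally,
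$$\int|T(g_k-u_k)|\,dP_x\le\Pr[|x+Z+U|>L],$$
which is arbitrarily small for large $L$. ∎

### C. Proof of Theorem 7, Part 1

Write $\rho=\rho(Q)$.

#### 1) Generation of correlated randomness

A fixed number of channel uses yields arbitrarily many nearly Gaussian pairs. The mechanism is that of the Salem–Zygmund central limit theorem for lacunary series [17].

**Lemma 14.** *Let $m,K$ be positive integers, and let the input 0 be sent $m$ times. There is a sequence of pairs of measurable maps $F,G:\mathbb R^m\to\mathbb R^K$ along which $(F_k(V^m),G_k(Y^m))_{k\le K}$ converges in distribution to*
$$\Bigl(\xi_k,\;R_k\xi_k+\sqrt{1-R_k^2}\,\zeta_k\Bigr)_{k\le K}.\tag{3}$$
*Here all $\xi_k,\zeta_k$ are independent standard normal variables. They are independent of the random vector $R\in[-1,1]^K$, which satisfies $\mathbb ER_k=\rho$ and $\operatorname{Var}R_k\le1/m$.*

*Proof.* Choose positive frequencies with $\omega_{l+1}/\omega_l\to\infty$ and $|\hat Q(\omega_l)|\to\rho$, and define $\theta_l$ as in Lemma 12. Fix $L$. Consider, modulo 1, the independent vectors
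$$\alpha=(\omega_{s+l}Z+\theta_{s+l})_{l\le KL},\qquad\beta=(\omega_{s+l}U-\theta_{s+l})_{l\le KL}.$$
The receiver can compute $\alpha$ from $Y=Z$, and the sender can compute $\alpha+\beta$ from $V$.

As $s\to\infty$, every fixed nontrivial integer combination of $\omega_{s+1},\dots,\omega_{s+KL}$ tends to infinity in modulus. By the Riemann–Lebesgue lemma, $\alpha$ converges in distribution to a uniform vector on the torus. Along a subsequence, $\beta$ also converges in distribution, and its limit satisfies $\mathbb E\cos2\pi\beta_l=\rho$.

Let $(\alpha_t,\beta_t)$, $t\le m$, be independent copies of the limiting pair. Divide $\{1,\dots,KL\}$ into $K$ blocks of size $L$. With sums running over $t\le m$ and over $l$ in the $k$th block, put
$$F_k=\sqrt{\tfrac2{mL}}\sum\cos2\pi(\alpha_{t,l}+\beta_{t,l}),\qquad G_k=\sqrt{\tfrac2{mL}}\sum\cos2\pi\alpha_{t,l},$$
$$R_k=\tfrac1{mL}\sum\cos2\pi\beta_{t,l}.$$
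By the continuous mapping theorem, the law of $(F,G)$ is a weak limit of laws that the two parties can generate. Each $R_k$ is an average of $m$ i.i.d. variables in $[-1,1]$ with mean $\rho$.

Given all $\beta_t$, the pairs $(F_k,G_k)$ are independent, with unit variances and covariance $R_k$. Each is $(mL)^{-1/2}$ times a sum of $mL$ independent centered vectors of norm at most 2. At any fixed argument, their conditional characteristic function thus differs from the corresponding Gaussian one by $O(L^{-1/2})$, uniformly in the $\beta_t$.

Let $L\to\infty$ along a subsequence on which $R$ converges in distribution. The limit has the form (3), and the moment conditions persist. A diagonal choice of $s$ and $L$ gives the required sequence. ∎

#### 2) Code construction

Let $0<E<\rho^2C$ and $\lambda\in(0,1)$. Choose $\kappa<C$ and $0<\eta<\min\{\rho,\frac12\}$ with
$$E\le(\rho-\eta)^2(1-2\eta)^2\kappa.$$
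Fix $m\ge4/(\lambda\eta^2)$. By the channel coding theorem [18, Ch. 7], for all large $n$ there is a transmission code without feedback that has length $n-m$, obeys the power constraint, has $M=\lceil e^{n\kappa}\rceil$ messages, and has maximal error at most $\lambda/4$.

Given any finite $N$, apply Lemma 14 with the $K=NM$ indices $(i,l)$, where $i\le N$ and $l\le M$. The sender with identity $i$ first sends $m$ zeros. It then uses the transmission code to send the least index $l^*$ maximizing $F_{i,l}(V^m)$. The receiver with identity $j$ decodes an index $\hat l$ and accepts if
$$G_{j,\hat l}(Y^m)\ge\tau:=\sqrt{2nE}.$$

#### 3) Error analysis

Let $w(l|l^*)$ be the transition probabilities of the transmission code. The acceptance probability is the expectation of $\sum_lw(l|l^*)1\{G_{j,l}\ge\tau\}$. This function of $(F,G)$ is bounded and almost surely continuous under the law (3). There are only finitely many pairs $(i,j)$, so it suffices to prove strict error bounds under (3).

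For $j\ne i$, each $G_{j,l}$ is standard normal and independent of $l^*$. The error of the second kind is therefore at most $\frac12e^{-\tau^2/2}<e^{-nE}$.

For $j=i$, note that $l^*$ is independent of $(R,\zeta)$. Chebyshev's inequality gives $\Pr[R_{i,l^*}<\rho-\eta]\le\lambda/4$. Moreover, $\xi_{i,l^*}$ is the maximum of $M$ independent standard normal variables, and $\zeta_{i,l^*}$ is standard normal. For $n$ above a bound independent of $N$, we thus have
$$\xi_{i,l^*}\ge(1-\eta)\sqrt{2n\kappa},\qquad|\zeta_{i,l^*}|\le(\rho-\eta)\eta\sqrt{2n\kappa}$$
with probability at least $1-\lambda/4$. Outside these exceptional events,
$$G_{i,l^*}\ge(\rho-\eta)(1-2\eta)\sqrt{2n\kappa}\ge\tau.$$
Including the transmission error, the error of the first kind is at most $3\lambda/4$. Hence $E(P,Q)\ge\rho^2C$.

#### 4) The upper bound

Take an $(n,N,\lambda,e^{-nE})$ code with $N\ge M:=\lceil e^{nE}/n\rceil$. Select any $M$ identities and let $J$ be uniform on them. Decode $J$ as the unique selected identity whose set contains $Y^n$. This fails with probability at most $\lambda+(M-1)e^{-nE}\le\lambda+1/n$. By Fano's inequality,
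$$I(J;Y^n)\ge(1-\lambda-o(1))\,nE.\tag{4}$$
Since $Z_t$ is independent of $(J,Y^{t-1},X_t)$, we also have
$$I(J;Y^n)\le\sum_tI(J,Y^{t-1};Y_t)\le\sum_tI(X_t;X_t+Z_t)\le nC.\tag{5}$$
The last step uses concavity of mutual information in the input distribution. Letting $n\to\infty$ and then $\lambda\to0$ gives $E\le C$ for every achievable $E$.

### D. Proof of Theorem 7, Part 2

For $r=1$, take $Q_1=\delta_0$. For $r<1$ we build a noise distribution, in the spirit of a Riesz product, that disturbs every scale equally.

#### 1) The feedback noise

Define $\sigma>0$ by $e^{-2\pi^2\sigma^2}=r$. Put $b_k=2^k$ and $q_k=b_1\cdots b_k$. Let $\Xi_k$ be centered normal with variance $\sigma^2$, and let $S_k$ be uniform on $[0,1)$, all independent. Set
$$D_k=\lfloor S_k+b_k\Xi_k\rfloor\bmod b_k,\qquad U=\sum_{k\ge1}D_k/q_k,$$
and let $Q_r$ be the law of $U$. We need three facts.

- $D_k$ and $-D_k$ have the same law modulo $b_k$. To see this, replace $(S_k,\Xi_k)$ by $(1-S_k,-\Xi_k)$.
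- The laws of $D_k$ and $D_k+1$ modulo $b_k$ have distance $O(1/b_k)$, because those of $\Xi_k$ and $\Xi_k+1/b_k$ do.
- $\Pr[D_k=b_k-1]=O(1/b_k)$, because $\Xi_k\bmod1$ has a bounded density.

Modulo 1, $q_{k-1}U$ differs from $\Xi_k$ by at most $2/b_k$. Therefore $\hat Q_r(q_{k-1})\to r$, and $\rho(Q_r)\ge r$.

**Lemma 15.** *Let $A$ be a countable family of independent digits, each uniform modulo some $b_k$, and let $T$ be a random variable. Obtain $B$ by adding to each digit a copy of the corresponding $D_k$, where the copies are independent of each other and of $(T,A)$. Then $I(T;B)\le r^2I(T;A)$.*

*Proof.* Mutual information is the supremum over finite subfamilies, so we may assume that the family is finite.

For Lebesgue measure on $\mathbb R/\mathbb Z$, write $\operatorname{Ent}(u)=\int u\ln(u/\!\int u)$. The logarithmic Sobolev inequality on the circle [19] states that
$$\operatorname{Ent}(g^2)\le\frac1{2\pi^2}\int|g'|^2$$
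for smooth $g$. It tensorizes to every torus with the same constant. For a probability density evolving by $\partial_tu=\frac12\nabla^2u$, it gives
$$\frac d{dt}\operatorname{Ent}(u)=-2\int|\nabla\sqrt u|^2\le-4\pi^2\operatorname{Ent}(u).$$
Adding normal noise of variance $\sigma^2$ to each coordinate thus multiplies the divergence from the uniform distribution by at most $e^{-4\pi^2\sigma^2}=r^2$.

With coordinatewise operations, $\Theta=(A+S)/b$ is uniform on the torus and $B=\lfloor b(\Theta+\Xi)\rfloor\bmod b$. Applying the contraction to the laws of $\Theta$ given $T$ yields
$$I(T;B)\le I(T;\Theta+\Xi\bmod 1)\le r^2I(T;\Theta)=r^2I(T;A).\qquad∎$$

#### 2) An approximating channel

The $k$th *digit* of a real number $y$ is $\lfloor q_ky\rfloor\bmod b_k$. For fixed $K$, the number $y$ is determined by its *head* $\lfloor q_Ky\rfloor$ and its *tail*, which consists of the digits with $k>K$. By the third fact above, the digits of $U$ are almost surely the $D_k$.

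Define a channel $W_K$ as follows. On input $x$, the output has head $H=\lfloor q_K(x+Z)\rfloor$. Its tail $B$ consists of independent uniform digits, independent of $(Z,U)$. The feedback has head $H+\sum_{k\le K}D_kq_K/q_k$ and tail $A=(B_k+D_k\bmod b_k)_{k>K}$.

**Lemma 16.** *As $K\to\infty$, $\ \sup_x\|W_K(\cdot|x)-W_{P,Q_r}(\cdot|x)\|\to0$.*

*Proof.* The output density of $W_K$ is obtained by averaging $p(\cdot-x)$ over cells of length $1/q_K$. The two output distributions therefore have distance at most $2\Delta(q_K)$. In both channels $U$ is independent of the output, so it remains to compare the feedback distributions for a fixed output $y$.

We have $\lfloor q_k(y+U)\rfloor=\lfloor q_ky\rfloor+\lfloor q_kU\rfloor+c_k$, where the carry $c_k\in\{0,1\}$ depends only on $y$ and $(D_l)_{l>k}$. Put $D_k'=D_k+c_k\bmod b_k$ for $k\ge K$, and $D'_k=D_k$ for $k<K$. Unless $D_K=b_K-1$, the number $y+U$ is exactly the feedback that $W_K$ would form with $D'$ in place of $D$. The exception has probability $O(2^{-K})$.

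Given $(D_l)_{l>k}$, which determines $(D'_l)_{l>k}$, the law of $D'_k$ is within $O(1/b_k)$ of the law of $D_k$. For $k<K$ the two laws coincide. Revealing digits in decreasing order shows that all finite-dimensional marginals of $D'$ and $D$ have distance at most $\sum_{k\ge K}O(1/b_k)=O(2^{-K})$. The same bound then holds for the full laws, uniformly in $y$. ∎

#### 3) The converse

Let $E$ be achievable for $W_{P,Q_r}$. Fix $\lambda$ and a large $n$, and put $M=\lceil e^{nE}/n\rceil$. By Lemma 16 and a step-by-step coupling, we can choose $K$ so that passing to $W_K$ changes the output distribution of every encoder of length $n$ by at most $1/n$. Then (4) also holds over $W_K$, for any $M$ identities of any $(n,N,\lambda,e^{-nE})$ code. We now work over $W_K$.

The inputs are bounded, so the possible laws of the heads $H^n$ form a tight, hence totally bounded, set of distributions on $\mathbb Z^n$. Since $N$ can be arbitrarily large, we can select $M$ identities whose laws of $H^n$ have mutual distance at most $1/M$. Let $J$ be uniform on them. Their likelihood ratios with respect to the mixture lie in $[0,M]$, where $t\ln t\le M|t-1|$. Hence $I(J;H^n)\le1$.

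The feedback tails $A^n$ are uniform and independent of $(J,Z^n,U^n)$. The heads $H^n$ are a function of $J$, $A^n$, $Z^n$ and the heads of $U^n$. Thus the tails of $U^n$ are independent of $(J,H^n,A^n)$. Subtracting them digitwise from $A^n$ gives $B^n$. By the symmetry of $D_k$, Lemma 15 applies with $T=(J,H^n)$, and
$$
\begin{aligned}
I(J;H^n,B^n)&\le I(J;H^n)+I(J,H^n;B^n)\\
&\le1+r^2I(J,H^n;A^n)\\
&\overset{(a)}\le1+r^2I(J,A^n;H^n)\\
&\overset{(b)}\le1+r^2nC.
\end{aligned}
$$
Here (a) uses the independence of $J$ and $A^n$. Step (b) follows as in (5), because $Z_t$ is independent of $(J,A^n,H^{t-1},X_t)$ and $H_t$ is a function of $X_t+Z_t$.

Comparing with (4), and letting $n\to\infty$ and then $\lambda\to0$, gives $E\le r^2C$. Together with part 1,
$$r^2C\le\rho(Q_r)^2C\le E(P,Q_r)\le r^2C.$$
So $E(P,Q_r)=r^2C$. Choosing a Gaussian $P$, for which $0<C<\infty$, also shows that $\rho(Q_r)=r$. This proves Theorem 7.

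### E. Proof of Corollary 8

The first claim is immediate from Theorem 4.

For the second, let $N_n<\infty$ bound the code size at blocklength $n$ and errors $1/4$. Choose a rate function with $\varphi(\sqrt n)>N_n$ for all $n$. For each $R>0$ we then have $\varphi(nR)>N_n$ for large $n$, so the $\varphi$-capacity is zero.

For the third, we may assume that $P$ is absolutely continuous. Put $r_n=n^{-1/4}/2$. For each $n$, choose $\lceil\varphi(n^2)\rceil$ frequencies satisfying the last two conditions of (1) with $r=r_n$. These conditions do not involve $Q$. Let $\Omega_n$ be the largest frequency chosen up to stage $n$.

Let $\nu_k$ be a centered normal distribution whose variance is positive but so small that $\hat\nu_k\ge\frac12$ on $[0,\Omega_k]$. The distribution
$$Q=\sum_{k\ge1}\bigl(k^{-1/4}-(k+1)^{-1/4}\bigr)\nu_k$$
is absolutely continuous. All $\hat\nu_k$ are positive, so $\hat Q\ge r_n$ on $[0,\Omega_n]$. Lemmas 12 and 9 give codes of length $n$ and size at least $\varphi(n^2)$, with errors at most
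$$\exp\bigl(-\lfloor n/2\rfloor\,\delta^2n^{-1/2}/2048\bigr)\to0.$$
Hence the $\varphi$-capacity is infinite.

## IV. Conclusions

A nontrivial memoryless channel with feedback admits arbitrarily large identification codes of fixed blocklength exactly when its slices are not totally bounded. For independent additive noise, this means that the forward noise has a singular part or the feedback noise is not a Rajchman measure. The theorem of [8] is the special case of noiseless feedback and non-discrete noise. For absolutely continuous forward noise, the same number $\rho(Q)$ that decides the existence of infinite codes also gives the sharp worst-case exponent $\rho(Q)^2C$.

We have not determined $E(P,Q)$ for each individual $Q$ with $0<\rho(Q)<1$, nor the best constant $c$ in Theorem 4, where both errors decay at the same speed. It would also be interesting to find the corresponding criterion for noise with memory.
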